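# Anchored Receding Horizon Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Receding horizon inverse reinforcement learning replaces global planning by planning $K$ steps ahead, and is usually understood to give up optimality in return. This paper shows that the price can be paid in demonstrations instead. We require each plan to end at a demonstrated state, and fit one weight per such state, together with the cost, in a convex program.

We assume deterministic dynamics, an exact $K$-step planner, and a known base control law under which plan endpoints have densities. Suppose the expert is soft-optimal over the whole task for a cost in a convex class of log-covering number $d$. From $N$ state-only demonstrations of duration $T$, the controller then matches the expert's law of entire trajectories to expected squared Hellinger error $O(T(\rho+d/N)\log^2N)$. Here $\rho$ bounds the accuracy with which an expert state can be linked to its own continuation, $K-1$ steps later, among $N$ candidates. No policy class, value class or recoverability assumption is needed. For other Markov experts, the bound gains a local mismatch term.

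Conversely, for every $\rho\in[2/N,1]$, every learner restricted to $K$-step lookahead has worst-case error $\Omega(\min\{1,(T-K)\rho\})$ over finite systems, even when it knows the cost.

## 1 Introduction

Inverse reinforcement learning (IRL) explains demonstrations by a cost function. A cost is often far simpler than the policy or value function it induces, so it can be learned from few demonstrations [2, 3]. Turning the cost into behavior, however, requires solving a global control problem.

Xu, Gao and Hsu [1] proposed receding horizon IRL (RHIRL) to avoid that problem. RHIRL matches $K$-step plans with $K$-step pieces of the demonstrations and replans at every step. Its authors describe this as a trade of optimality for scalability, and single out the trade-off for further study. Their error bound assumes that the local plans already match the expert. This assumption can fail for an optimal expert and the true cost, because the expert reacts to consequences beyond the horizon. We ask two questions. Can local planning reproduce a globally optimal expert when only the cost is modeled? What does locality cost?

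The demonstrations contain the missing information, since their states at time $t+K$ reflect everything the expert foresaw. *Anchored RHIRL* uses these states as targets, which we call *anchors*. It plans $K$ steps toward a weighted set of anchors, executes one control, and plans again toward the next set. The weights are fitted jointly with the cost.

The error is governed by one property of the expert. Show an observer the state of one demonstration at time $t+1$, and the states of all $N$ demonstrations at time $t+K$. Let $\rho_t$ be the best probability of picking the right continuation. If $\rho_t$ is small, many anchors are plausible futures of a typical state, and the learner can borrow them.

- **Upper bound.** Assume deterministic dynamics, exact local planning, a known base law with endpoint densities, and a convex cost class of log-covering number $d$. For any Markov expert, the squared Hellinger error over entire trajectories is $O(\log^2N)\sum_t(\epsilon_t+\rho_t+d/N)$. The mismatch $\epsilon_t$ is at most the local loss of RHIRL averaged over expert states. It vanishes, for every $K$, if the expert is globally soft-optimal for a cost in the class (Theorem 3.1).
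- **Lower bound.** When $T\ge 2K$, no learner with $K$-step lookahead improves the worst-case dependence on $\rho_t$ by more than the logarithmic factor, even with the true cost and unlimited computation (Theorem 3.2).

It therefore suffices to look ahead until the *expert* has forgotten most of its present state. Costs and irreversible traps may lie arbitrarily far beyond that point.

## 2 Related Work

Maximum entropy IRL [2] with $p$ linear features attains trajectory-level error of order $p/N$ in the well-specified deterministic case [3], but it plans globally. Log-loss behavior cloning attains a similar rate given a small class containing the expert's policy [4]. Resets to expert states remove global exploration from IRL [5], but still require a policy class and rollouts to the end of the task.

Short horizons appear in [1, 6], and in [7], where a cheaper global planner supplies values beyond the horizon. Xu, Doshi-Velez and Hsu [8] bound the error of a short effective horizon by an estimation term plus a bias term that does not decrease with data. Jin et al. [9] study inverse receding horizon problems in the linear-quadratic case. We know of no earlier guarantee without a horizon bias that needs only a cost class and $K$-step planning in a general state space.

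Ending plans at previously visited states is the idea of learning model predictive control [10]. Random-grid methods [11, 12] run dynamic programming on states sampled from a known density. Our anchors come from an unknown density, so their weights must be estimated.

The resulting estimator is a form of maximum likelihood for biased sampling [13, 14], and its weights solve a Sinkhorn scaling problem. Finite-sample analyses of entropic transport and Schrödinger bridges from unpaired samples use bounded costs or supports, and geometric dimension [15, 16]. We use the pairing in the data and need no such conditions.

Our proof borrows several tools: permanents as likelihood ratios [17], Bregman's inequality and its extension by multilinearity [18, 19], sample compression [20], soft covering [21], and a Hellinger chain rule [22]. The lower bound is a missing-mass argument in the style of [23]. The guessing game behind $\rho_t$ is that of contrastive prediction [24].

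## 3 Anchored Receding Horizon Inverse Reinforcement Learning

### 3.1 Overview

Consider a deterministic system
$$x_{t+1}=f(x_t,v_t),\qquad t=0,\dots,T-1,$$
with a random initial state. States and controls lie in standard Borel spaces, and time may be part of the state. A known *base law* $p_B$ on controls encodes the control cost. In [1] it is a centered Gaussian. We absorb the temperature into the state cost.

The expert follows a Markov policy, possibly time-dependent. We observe $N\ge3$ independent state trajectories and no controls. The expert is *soft-optimal* for a cost $g$ if, given $x_0$, its controls have law proportional to
$$\exp\Big(-\sum_{t=1}^T g(x_t)\Big)\prod_{t=0}^{T-1}p_B(dv_t).$$

The learner has a convex class $\mathcal G$ of finite, nonnegative costs. Let $\mathcal G_0\subset\mathcal G$ be a finite $1/(NK)$-net in the supremum norm, and put $d=\log|\mathcal G_0|$. For $p$ bounded linear features with bounded weights, $d=O(p\log NK)$.

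The *window* at time $t$ is $V=(v_t,\dots,v_{t+K-1})$, cut off at the end of the task. Let $S(V,x;g)$ be the sum of $g$ over the states that $V$ produces from $x$. The window's *endpoint* is $y=x_{t+K}$ if $t+K<T$, and a fixed dummy symbol otherwise. The demonstrated endpoints $y_t^1,\dots,y_t^N$ are the anchors.

> **Algorithm 1: Anchored RHIRL**
> 1. Collect the anchors for every $t$.
> 2. Find a cost $\hat g\in\mathcal G$ and bonuses $\hat b_{t,j}\in\mathbb R$ whose loss (2) is within $T$ of the infimum.
> 3. At each time $t$, draw a plan from (1) at the current state, using $\hat g$ and $\hat b_t$. Execute its first control.

We take the choice in step 2 to be measurable.

### 3.2 Anchored Control Sequence Matching

**Assumption D.** For each $t$ there is a $\sigma$-finite measure $\nu_t$ with the following property. For all $x_t$ and $v_t$, if the remaining controls of the window are drawn from $p_B$, the endpoint has a density with respect to $\nu_t$.

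This holds in every countable state space. In $\mathbb R^n$ with Gaussian $p_B$, it holds if the endpoint is a smooth function of the last $K-1$ controls whose Jacobian has rank $n$ almost everywhere.

Under Assumption D, the base law of a window from $x$ can be written as $\int B_{x,y}(dV)\,\nu_t(dy)$. Here $B_{x,y}$ is a finite measure on sequences leading from $x$ to $y$, and we fix a measurable version. Put
$$Z_t(x,y;g)=\int e^{-S(V,x;g)}B_{x,y}(dV).$$
Given bonuses $b\in\mathbb R^N$, the *anchored plan* chooses an anchor and a sequence reaching it:
$$Q^{g,b}_x(j,dV)=\frac{e^{b_j-S(V,x;g)}\,B_{x,y_t^j}(dV)}{\sum_{l}e^{b_l}Z_t(x,y_t^l;g)}.\tag{1}$$
If the denominator is zero, the controller uses $p_B$.

For example, let $f(x,v)=F(x)+v$ and $p_B=\mathcal N(0,\Sigma)$. Summing out the last control turns (1) into the usual path integral control distribution [25] over $K-1$ steps, with terminal cost
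$$-\log\sum_j e^{b_j-g(y_t^j)}\,\mathcal N(y_t^j\mid F(x),\Sigma).$$

For a soft-optimal expert, the ideal weight $e^{b_j}$ is the exponential of minus the cost-to-go at the anchor, divided by the density of expert states there. Neither quantity is available, so we fit their ratio directly:
$$\mathcal L(g,b)=\sum_{t=0}^{T-1}\sum_{i=1}^N\Big[S(V_t^i,x_t^i;g)-b_{t,i}+\log\sum_{j=1}^N e^{b_{t,j}}Z_t(x_t^i,y_t^j;g)\Big].\tag{2}$$
The first term depends only on demonstrated states.

### 3.3 Gradient Optimization

The loss is jointly convex in $(g,b)$. For a cost with parameters $\theta$, its derivatives are
$$\frac{\partial\mathcal L}{\partial\theta}=\sum_{t,i}\Big[\partial_\theta S(V_t^i,x_t^i)-\mathbb E_{Q_{x_t^i}}\partial_\theta S(V,x_t^i)\Big],\qquad \frac{\partial\mathcal L}{\partial b_{t,j}}=\sum_iQ_{x_t^i}(j)-1.$$
The first has the form of the RHIRL gradient. The second asks that each anchor be chosen once on average, which is the Sinkhorn condition.

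Every quantity involves at most $K$ steps from a demonstrated state or the current state. We treat evaluating $Z_t$ and sampling (1) as an exact local oracle, and do not bound its running time.

### 3.4 Analysis

Write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that total variation distance is at most $\sqrt2H$. Let $P_E$ and $\hat P$ be the laws of the entire trajectory under the expert and the learned controller.

**Definition 1 (Linkability).** Draw $N$ independent expert trajectories and a uniform index $J$. The linkability $\rho_t$ is the largest probability of guessing $J$ from $x_{t+1}^J$ and $y_t^1,\dots,y_t^N$.

Always $\rho_t\ge1/N$. By the Markov property, $\rho_t$ does not increase with $K$.

**Definition 2 (Local mismatch).** For a bounded positive function $h$ of the endpoint, let $R_x^{g,h}(dV)\propto e^{-S(V,x;g)}h(y)\,p_B(dV)$. With $x_t$ drawn from the expert, put
$$\epsilon_t(g)=\inf_h\ \mathbb E\,D_{\rm KL}\big(P_E(V\mid x_t)\,\big\|\,R^{g,h}_{x_t}\big).$$

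The choice $h=1$ gives the local loss of [1], averaged over expert states. If the expert is soft-optimal for $g$, the choice
$$h(y)=\mathbb E_{p_B}\Big[e^{-\sum_{s>t+K}g(x_s)}\,\Big|\,y\Big]$$
shows that $\epsilon_t(g)=0$. The algorithm never represents $h$.

**Theorem 3.1.** *In the setting of Section 3.1 and under Assumption D, Algorithm 1 satisfies*
$$\mathbb E\,H^2(P_E,\hat P)\le C\log^2N\,\Big(\inf_{g\in\mathcal G}\sum_{t=0}^{T-1}\epsilon_t(g)+\sum_{t=0}^{T-1}\rho_t+\frac{Td}{N}\Big),$$
*where $C$ is a universal constant. The first term is zero if the expert is soft-optimal for a cost in $\mathcal G$.*

The difficulty is that (2) has one unbounded parameter per observed window, so counting parameters gives nothing. The proof, in Appendix A, shows that the bonuses at time $t$ behave like roughly $N\rho_t$ parameters.

For the converse, call a learner *$K$-local* if it queries $f$ only by simulating at most $K$ steps, either from a demonstrated state or from a state it occupies during an episode. It may make any number of such queries, in training and in deployment. Algorithm 1 is $K$-local.

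**Theorem 3.2.** *Fix $N\ge3$, $1\le K<T$, $\rho\in[2/N,1]$ and $M\ge0$. There is a finite family of finite deterministic systems, with a common base law and a common cost, whose soft-optimal experts satisfy $\rho_t\le\rho$ for all $t$. Give a $K$-local learner the family, the cost, $N$ demonstrations and $M$ practice episodes. Then on some member of the family,*
$$\mathbb E\,H^2(P_E,\hat P)\ge\tfrac1{20}\min\{1,(T-K)\rho\}.$$

The proof is in Appendix B. Thus, for soft-optimal experts with known cost and $T\ge2K$, the worst-case price of $K$-step lookahead is $\min\{1,T\rho\}$, up to a factor $O(\log^2N)$.

### 3.5 Extension to Multi-Step Execution

The controller may execute $\ell\le K$ controls before replanning. Sum (2) over the $\lceil T/\ell\rceil$ replanning times, and use that number as the tolerance. Impose Assumption D given the first $\ell$ controls, and show the observer $x_{\min(t+\ell,T)}$ in Definition 1.

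Theorem 3.1 then holds with sums over replanning times and with $\lceil T/\ell\rceil$ in place of $T$. The proof is the same, with the block of $\ell$ controls in the role of the first control. For $\ell=K=T$, the algorithm is maximum entropy IRL. The well-specified bound is then $O((d+1)\log^2N/N)$, the global rate up to logarithms.

## 4 Examples

We now examine when linkability is small and how it depends on $K$.

### 4.1 Scalability

Let $P_y$ be the expert's law of $x_{t+1}$ given the endpoint $y$.

**Proposition 4.1.**

*(a) Suppose probability measures $P'_y$ span a linear space of dimension at most $r$, and $\mathbb E\,D_{\rm TV}(P_y,P'_y)\le\beta$. Then $\rho_t\le r/N+\beta$.*

*(b) Suppose the law of $(x_{t+1},y)$ has density $\varphi$ with respect to the product of its marginals. Then $\rho_t\le\tau/N+P_E(\varphi>\tau)$ for every $\tau>0$.*

*Proof.* Write $p_j$ for the density of $P_{y_t^j}$ with respect to a dominating measure. The best guess maximizes $p_j$, so $N\rho_t=\mathbb E\int\max_jp_j$.

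For (a), use $\max_jp_j\le\max_jp'_j+\sum_j(p_j-p'_j)_+$. Among the $p'_j$, choose a basis of their span with maximal volume, as in [26]. By Cramer's rule, each $p'_j$ has coefficients in $[-1,1]$. Hence $\max_jp'_j$ is at most a sum of $r$ densities.

For (b), take the law of $x_{t+1}$ as dominating measure and use $\max_jp_j\le\tau+\sum_jp_j\mathbf 1\{p_j>\tau\}$. ∎

Part (a) covers an expert that retains only one of $r$ modes across a window, such as a gait or a route. If it is soft-optimal for a cost in $\mathcal G$ and $\beta\le r/N$, the error is $O(T(r+d)\log^2N/N)$ in every state dimension. The learner need not know the modes, and the expert need not ever switch between them.

Part (b) gives consistency at a *fixed* horizon. Keep the same optimality assumption, and suppose $\mathbb E(\log_+\varphi)^2<\infty$ at each time and $d=o(N/\log^2N)$. Taking $\tau=\sqrt N$ shows that the error tends to zero.

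### 4.2 Effect of Receding Horizon $K$

Suppose the expert's closed loop in $\mathbb R^n$ is $x_{t+1}=F_t(x_t)+\sigma\xi_t$, with standard Gaussian noise and $a$-Lipschitz maps $F_t$, where $a<1$. Let $K\ge2$, and run two independent copies of $x_{t+1}$ with common noise until the last step. Convexity of KL divergence gives
$$I(x_{t+1};x_{t+K})\le a^{2(K-1)}\,\mathrm{tr\,Cov}(x_{t+1})/\sigma^2.$$
If the trace is $O(n\sigma^2)$, Pinsker's inequality and part (a) give $\rho_t\le2/N$ once $K$ is of order $\log(nN)/(1-a)$. A horizon logarithmic in the dimension then removes the dimension from $\rho_t$.

Anchors matter even when linkability is this small. In the systems of Appendix B, the penalty for a bad control arrives one step beyond the horizon. An unanchored $K$-step planner with the true cost plays $p_B$, and its error can be arbitrarily close to one. With $\rho=2/N$ and the same cost, Algorithm 1 has error $O(T\log^2N/N)$.

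## 5 Conclusion

Under the assumptions of Theorem 3.1, a short horizon need not bias imitation. Anchoring replaces the bias by a statistical error that measures how much the expert remembers across one window. This error is optimal in the worst case up to logarithms.

The bound is uninformative when the state carries a persistent identifier, such as a distinct goal in each demonstration. It concerns behavior, and does not assert that $\hat g$ identifies the true cost. Process noise, an unknown base law and approximate local planners remain open, and we report no experiments.

## Appendix A Theorem 3.1 and Proof

### A.1 Sketch

First, we condition on the anchors. This cancels the unknown function $h$ and yields ideal bonuses whose plan is close to the expert (Lemma A.1).

Next, we show that the fitted plan is close to the ideal one at demonstrated states. The likelihood gained by fitting $N$ bonuses is controlled by a permanent, which is small when every state spreads its plan over many anchors (Lemmas A.2 and A.3).

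We then pass to new states, by showing that a few demonstrated states nearly determine most bonuses (Lemma A.4). Finally, we add the errors over time (Lemma A.5).

### A.2 Proofs

Throughout, $C$ denotes universal constants, and we use $2H^2\le D_{\rm KL}$. Fix $g^\circ\in\mathcal G$ and functions $h_t$ for which the expected divergences $e_t$ in Definition 2 are finite. It suffices to prove the bound with $\sum_te_t$ in place of the infimum.

Fix $t$ and drop it from the notation. Write $\mathbb E_y$ for expectation given the anchors $y_1,\dots,y_N$ of time $t$. Let $\mu$ be the expert's law of $x_t$, and let $P_j$ be its law of $(x,V)$ given the endpoint $y_j$. Given the anchors, the demonstrated windows $(x_i,V_i)$ are independent with laws $P_i$.

Let $R_j$ be the corresponding conditional law under $\mu(dx)R^{g^\circ,h}_x(dV)$. The factor $h(y_j)$ cancels, so
$$R_j(dx,dV)=e^{b^\circ_j}\,\alpha(dx)\,e^{-S(V,x;g^\circ)}B_{x,y_j}(dV).$$
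Here $\alpha$ is $\mu$ divided by the normalizer of $R_x^{g^\circ,h}$, and $e^{b_j^\circ}$ is a normalizing constant. It is almost surely positive and finite, since $e_t<\infty$.

Let $\bar P$ be the law of $(J,x,V)$ with $J$ uniform and $(x,V)\sim P_J$. Define $\bar R$ likewise. Under $\bar R$, the law of $(J,V)$ given $x$ is exactly $Q^\circ_x:=Q_x^{g^\circ,b^\circ}$. Put
$$\kappa=D_{\rm KL}(\bar P\|\bar R),\qquad\gamma_j(x)=Q_x^\circ(j),\qquad m(x)=\max_j\gamma_j(x),\qquad\bar m=\mathbb E_{\bar P}\,m(x).$$
The KL chain rule gives $\mathbb E\kappa\le e_t$, and clearly $N\bar m\ge1$.

The fitted plan $\hat Q_x$ has density $e^{\psi_x}/z(x)$ with respect to $Q^\circ_x$, where $z(x)$ is a normalizer and
$$\psi_x(j,V)=\hat b_j-b_j^\circ-S(V,x;\hat g-g^\circ).$$

**Lemma A.1.** *We have $\mathbb E\bar m\le4\rho_t+6e_t$. Moreover, let $\Delta$ be the squared Hellinger distance between the laws of $(x_t,v_t)$ under $\bar P$ and under the expert. Then $\mathbb E\Delta\le\rho_t$.*

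*Proof.* Given $x_{t+1}$, the pair $\zeta=(x_t,v_t)$ is independent of the endpoint. So no guess of $J$ from $\zeta$ and the anchors has accuracy above $\rho_t$.

For a function $u$ with values in $[0,1]$, the triangle inequality in $L^2$ gives $\mathbb E_Pu\le2\mathbb E_Ru+4H^2(P,R)$ for any laws $P,R$. Let $j^*(x)$ maximize $\gamma_j(x)$. Applying the inequality twice,
$$\bar m\le2\bar R(J=j^*(x))+2\kappa\le4\bar P(J=j^*(x))+6\kappa.$$
Taking expectations proves the first claim.

By Assumption D and $e_t<\infty$, the expert's law of $(\zeta,y)$ has a density $\varphi$ with respect to the product of its marginals. Put $a_j=\varphi(\zeta,y_j)/N$ and $a=\sum_ja_j$. Then $a$ is the density of $\zeta$ under $\bar P$ with respect to its expert law.

Draw $\zeta$ from its expert law, independently of the anchors. Given $\zeta$, we have $\mathbb Ea=1$, and the Efron–Stein inequality gives
$$1-\mathbb E\sqrt a\le\mathrm{Var}\sqrt a\le\mathbb E\sum_j\big(\sqrt a-\sqrt{a-a_j}\big)^2\le\mathbb E\sum_j\frac{a_j^2}{a}\le\mathbb E\max_ja_j,$$
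with $0/0=0$. Averaged over $\zeta$, the left side is $\mathbb E\Delta$. The right side is the best accuracy of a guess from $\zeta$. ∎

**Lemma A.2.** *Let $D$ be an $N\times N$ row-stochastic matrix, let $n_i\in\{1,\dots,N\}$, and put $\eta_i=\sum_jD_{ij}\mathbf 1\{D_{ij}>1/n_i\}$. Then*
$$\log\operatorname{per}D\le-N+\sum_i\Big(\frac{\log(en_i)}{n_i}+e\eta_i\Big).$$

*Proof.* Bregman's inequality [18] states that a zero-one matrix with positive row sums $r_i$ has permanent at most $\prod_i(r_i!)^{1/r_i}$.

Split row $i$ of $D$ into its entries above $1/n_i$ and the rest. The first part is a nonnegative combination of unit vectors with total weight $\eta_i$. Since $n_i\le N$, the second part is dominated by a probability vector with entries at most $1/n_i$. Such a vector is a mixture of uniform distributions on sets of size $n_i$. The permanent is monotone and multilinear in the rows, so
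$$\operatorname{per}D\le\prod_i\big(\eta_i+(n_i!)^{1/n_i}/n_i\big).$$
Because $n!\le en(n/e)^n$, factor $i$ is at most $e^{-1}(en_i)^{1/n_i}(1+e\eta_i)$. ∎

**Lemma A.3 (Demonstrated states).**
$$\mathbb E\sum_{t,i}H^2(\hat Q_{x_t^i},Q^\circ_{x_t^i})\le C\sum_t\big(N\log N\;\mathbb E\bar m_t+Ne_t+d\big).$$

*Proof.* Let $\Gamma_t=\sum_i[\psi_{x_i}(i,V_i)-\log z(x_i)]$, so that $\sum_t\Gamma_t=\mathcal L(g^\circ,b^\circ)-\mathcal L(\hat g,\hat b)$. With $\Lambda=d\hat Q_x/dQ_x^\circ$, define
$$\Phi(x)=10\Big(1-\int\Lambda^{0.9}dQ_x^\circ\Big)=\int\big(9\Lambda+1-10\Lambda^{0.9}\big)\,dQ_x^\circ.$$
Hölder's inequality gives $\int\Lambda^{0.9}dQ^\circ_x\le(1-H^2)^{0.2}$. Hence $\Phi(x)\ge2H^2(\hat Q_x,Q^\circ_x)$.

*Step 1: near-optimality.* The point $0.1(g^\circ,b^\circ)+0.9(\hat g,\hat b)$ is feasible, by convexity of $\mathcal G$. Its improvement in loss over $(g^\circ,b^\circ)$ is
$$0.9\sum_t\Gamma_t-\sum_{t,i}\log\big(1-\Phi(x_t^i)/10\big).$$
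This is at most $\sum_t\Gamma_t+T$. Therefore
$$\sum_{t,i}\Phi(x_t^i)\le\sum_t\Gamma_t+10T.\tag{3}$$

*Step 2: eliminating the bonuses.* Fix $t$. For $g\in\mathcal G$, put
$$\gamma^g_{ij}=\int e^{-S(V,x_i;g-g^\circ)}Q^\circ_{x_i}(j,dV),\qquad W(g)=\frac{N!}{N^N}\,\frac{\exp\big(-\sum_iS(V_i,x_i;g-g^\circ)\big)}{\operatorname{per}\gamma^g}.$$
The diagonal of $\gamma^g$ is almost surely positive. Let $D_{ij}=\hat Q_{x_i}(j)=\gamma^{\hat g}_{ij}e^{\hat b_j-b_j^\circ}/z(x_i)$. Row and column factors come out of a permanent, so
$$\Gamma_t=\log W(\hat g)+\log\frac{N^N}{N!}+\log\operatorname{per}D\le\log W(\hat g)+N+\log\operatorname{per}D.\tag{4}$$

We have $R_i(dx,dV)=N\bar R(dx)Q_x^\circ(i,dV)$. So for fixed $g$, the mean of $W(g)$ under $\bigotimes_iR_i$ is
$$\int\frac{N!\prod_i\gamma^g_{ii}}{\operatorname{per}\gamma^g}\prod_i\bar R(dx_i)\le1.$$
The inequality follows by averaging over permutations of the $x_i$, which turns the numerator into the permanent.

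Moving $g$ by $1/(NK)$ in supremum norm changes $\log W(g)$ by at most $2$. Also, $D_{\rm KL}(\bigotimes P_i\|\bigotimes R_i)=N\kappa$. The Donsker–Varadhan inequality, applied to $\log\sum_{g\in\mathcal G_0}W(g)$, gives
$$\mathbb E_y\log W(\hat g)\le2+d+N\kappa.\tag{5}$$

*Step 3: the permanent.* The second integrand defining $\Phi$ is convex and nonnegative. It is at least $4\Lambda$ when $\Lambda>1024$. Passing to the marginal of $j$ by Jensen's inequality,
$$\sum_jD_{ij}\mathbf 1\{D_{ij}>1024\,\gamma_j(x_i)\}\le\Phi(x_i)/4.$$
Apply Lemma A.2 with $n_i=\max\{1,\lfloor1/(1024\,m(x_i))\rfloor\}$, for which $1/n_i\le2048\,m(x_i)$. If $n_i=1$, then $\eta_i=0$. Otherwise $1/n_i\ge1024\,m(x_i)$, so $\eta_i\le\Phi(x_i)/4$. Hence
$$N+\log\operatorname{per}D\le2048\log(eN)\sum_im(x_i)+\frac e4\sum_i\Phi(x_i).\tag{6}$$

Insert (4) and (6) into (3). Since $e/4<1$, the terms in $\Phi$ can be moved to the left. Taking expectations and using (5) and $N\bar m\ge1$ finishes the proof. ∎

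**Lemma A.4 (New states).** *For each $t$,*
$$N\,\mathbb E_y\!\int H^2(\hat Q_x,Q_x^\circ)\,\bar P(dx)\le C\Big(\log N\;\mathbb E_y\sum_iH^2(\hat Q_{x_i},Q^\circ_{x_i})+N\bar m\log^2N+N\kappa\log N+d\Big).$$

*Proof.* All expectations are conditional on the anchors.

*Step 1: reduction to tail probabilities.* Draw $\omega\sim Q_x^\circ$ and $\omega'\sim\hat Q_x$ independently. Let $X=\psi_x(\omega')-\psi_x(\omega)$ and $p_s(x)=\Pr(|X|>s)$. Symmetrizing in $\omega,\omega'$ shows that
$$\mathbb E\operatorname{sech}(X/2)=\frac{1}{z(x)}\Big(\int e^{\psi_x/2}dQ_x^\circ\Big)^2=\big(1-H^2(\hat Q_x,Q_x^\circ)\big)^2.$$
So $H^2(\hat Q_x,Q_x^\circ)$ is within universal factors of
$$\mathbb E\min(1,X^2)=\int_0^12s\,p_s(x)\,ds\le169\int_0^12s\,p_{13s}(x)\,ds.$$

Let $x_1',\dots,x_N'$ be copies of $x_1,\dots,x_N$, independent of all data given the anchors. Values $s<1/N$ contribute at most $N^{-2}$ to the last integral. It therefore suffices to prove, for each $s\in[1/N,1]$, that
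$$\mathbb E\sum_ip_{13s}(x_i')\le C\Big(\log N\;\mathbb E\sum_ip_s(x_i)+N\bar m\log^2N+N\kappa\log N+d\Big).\tag{7}$$

Attach independent random *marks* to each of the $2N$ states $x$. Their laws depend only on $x$ and the anchors. Sequences are drawn only for anchors with $\gamma_j(x)>0$.

- *Compression marks:* uniform variables $U_{x,1},\dots,U_{x,L}$ on $[0,1]$, where $L=\lceil4\log N\rceil$, and sequences $V_{x,j}\sim Q_x^\circ(\cdot\mid j)$.
- *Test marks:* a draw $\omega_x\sim Q_x^\circ$, standard Gumbel variables $\xi_{x,j}$, and for each $g\in\mathcal G_0$, sequences $V^g_{x,j}$ with law proportional to $e^{-S(\cdot,x;g)}B_{x,y_j}$.

*Step 2: compressing the bonuses.* For each demonstrated state, draw a level $\lambda_i=\psi_{x_i}(\omega_i')$ using a fresh $\omega'_i\sim\hat Q_{x_i}$.

Say that $x_i$ *claims* anchor $j$ in round $q$ if $U_{x_i,q}<\gamma_j(x_i)$. A pair $(x_i,q)$ that makes some claim is a *hub*. The expected number of hubs is $LN\bar m$.

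Order claims by round and then by $i$. Anchor $j$ is *tied* if it is claimed and its first claimant $x_i$ satisfies
$$|\psi_{x_i}(j,V_{x_i,j})-\lambda_i|\le s.\tag{8}$$
Otherwise it is *loose*. We count loose anchors using the loads $c_j=\sum_i\gamma_j(x_i)$.

Consider first the anchors with $c_j<1/4$. A label drawn from $\gamma(x)$ is uniform when $x\sim\bar R$, and has probabilities $\mathbb Ec_j/N$ when $x\sim\bar P$. Data processing gives $\sum_j(\sqrt{\mathbb Ec_j}-1)^2\le N\kappa$. So at most $12N\kappa$ anchors have $\mathbb Ec_j<1/2$. Moreover,
$$\sum_j\operatorname{Var}c_j\le\sum_{i,j}\mathbb E\gamma_j(x_i)^2\le N\bar m.$$
By Chebyshev's inequality, the expected number of other anchors with $c_j<1/4$ is at most $16N\bar m$.

Now condition on the data and suppose $c_j\ge1/4$. Each round leaves $j$ unclaimed with probability at most $e^{-1/4}$, so $j$ is never claimed with probability at most $1/N$. Its first claimant is $x_i$ with probability at most
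$$\sum_{q\ge1}e^{-(q-1)/4}\gamma_j(x_i)\le5\gamma_j(x_i).$$
The failure of (8) is independent of the claims, and $\sum_j\gamma_j(x_i)\Pr(\text{(8) fails})=p_s(x_i)$.

Let $k$ be the number of hubs plus the number of loose anchors. We have shown that
$$\mathbb Ek\le(L+16)N\bar m+12N\kappa+1+5\,\mathbb E\sum_ip_s(x_i).\tag{9}$$

Let $\tilde g\in\mathcal G_0$ be nearest to $\hat g$. For loose $j$, put $\tilde b_j=\hat b_j$. For tied $j$ with first claimant $x_i$, put
$$\tilde b_j=b_j^\circ+\lambda_i+S(V_{x_i,j},x_i;\tilde g-g^\circ).\tag{10}$$
Define $\tilde\psi$ and $\tilde Q$ from $(\tilde g,\tilde b)$ as before. By (8) and $s\ge1/N$, we have $|\tilde b_j-\hat b_j|\le2s$, and so $|\tilde\psi-\psi|\le3s$ everywhere. In particular, $d\tilde Q_x/d\hat Q_x\in[e^{-6},e^6]$.

Let $\tilde p(x)$ be the probability that $|\tilde\psi_x(\omega')-\tilde\psi_x(\omega)|>7s$, for independent $\omega\sim Q_x^\circ$ and $\omega'\sim\tilde Q_x$. Then
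$$p_{13s}(x)\le e^6\,\tilde p(x)\le e^{12}p_s(x).\tag{11}$$

*Step 3: counting.* For a marked state $x$, let $j(x)$ be the first maximizer of $\tilde b_j+\log Z(x,y_j;\tilde g)+\xi_{x,j}$. Define the bit
$$\chi(x)=\mathbf 1\big\{|\tilde\psi_x(j(x),V^{\tilde g}_{x,j(x)})-\tilde\psi_x(\omega_x)|>7s\big\}.$$
The pair $(\tilde g,\tilde b)$ was built without the test marks. By the Gumbel-max identity, $\chi(x)$ has mean $\tilde p(x)$ over these marks.

A *description of size $k$* consists of an element of $\mathcal G_0$, an ordered list of $k$ items, and one real number per item. An item is an anchor or one of the $2NL$ state-round pairs. A description is decoded as follows. A listed anchor takes its first listed number as its bonus. Any other anchor uses (10) with the first listed pair that claims it, taking that pair's number as the level. If there is no such pair, it takes $b_j^\circ$. Our $(\tilde g,\tilde b)$ has a description of size $k$.

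Fix the marked states, the net element and the list. The decoded bonuses are affine in the $k$ real numbers. The $2N$ bits are then determined by the signs of at most $2N(N^2+2N)$ affine functions on $\mathbb R^k$. Any $n$ affine functions on $\mathbb R^k$ have at most $(2n+1)^k$ sign vectors. There are at most $(2NL+N)^k$ lists. So the set $\Pi_k$ of bit vectors produced by descriptions of size $k$ satisfies
$$|\Pi_k|\le e^dN^{Ck}.$$

*Step 4: symmetrization.* Swapping $x_i$ and $x_i'$, together with their marks, preserves the joint law of the marked states. It also swaps the corresponding coordinates in $\Pi_k$.

For a bit vector $\chi$, put $Y(\chi)=\sum_i[\chi(x_i')-2\chi(x_i)]$. Since $e^{0.4}+e^{-0.8}<2$, the mean of $e^{0.4Y}$ over independent fair swaps is at most one. Hence, for every fixed $k$,
$$\mathbb E\sum_{\chi\in\Pi_k}e^{0.4Y(\chi)}\le e^dN^{Ck}.$$
Divide by the right side and sum over $k$ with weights $2^{-k-1}$. Keep only the term of our actual size and bit vector, and apply Jensen's inequality. This gives
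$$\mathbb E\sum_i\tilde p(x_i')\le2\,\mathbb E\sum_i\tilde p(x_i)+C\big(d+1+\log N\;\mathbb Ek\big).$$
Together with (9) and (11), this proves (7). ∎

The last lemma is a version of the Hellinger chain rule [22]. We include a short proof.

**Lemma A.5.** *Let $\pi_E$ and $\hat\pi$ be Markov policies, and let*
$$\eta=\sum_t\mathbb E_{P_E}H^2\big(\pi_E(\cdot\mid x_t),\hat\pi(\cdot\mid x_t)\big).$$
*Then $H^2(P_E,\hat P)\le10\eta$.*

*Proof.* Work under $P_E$. Let $M_t$ be the product of $\sqrt{d\hat\pi/d\pi_E}$ over the first $t$ controls, using absolutely continuous parts. Then $M_t^2$ is a supermartingale, and $\mathbb EM_T=1-H^2(P_E,\hat P)$. The conditional mean of $M_{t+1}$ is $M_t$ times one minus the squared Hellinger distance at $x_t$.

Let $\tau$ be the first time $M_t>2$, or $T$ if there is none. Then $\mathbb EM_\tau\ge1-2\eta$, and therefore $\mathbb E(M_\tau-1)^2\le4\eta$. When $M_\tau>2$, we have $M_\tau\le2(M_\tau-1)^2$. Otherwise $\tau=T$. Thus
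$$\mathbb EM_T\ge\mathbb EM_\tau-8\eta\ge1-10\eta.\qquad∎$$

*Proof of Theorem 3.1.* Fix $t$. Let $\pi^\circ$ and $\hat\pi$ be the laws of the first control under $Q^\circ$ and $\hat Q$. Write $\bar P_x$ and $\bar R_x$ for the marginals of the start state. Consider the following chain of laws of $(x_t,v_t)$:
$$\mu\pi_E,\qquad\bar P,\qquad\bar R=\bar R_x\pi^\circ,\qquad\bar P_x\pi^\circ,\qquad\bar P_x\hat\pi,\qquad\mu\hat\pi.$$
By data processing, the consecutive squared Hellinger distances are at most
$$\Delta,\qquad\kappa/2,\qquad\kappa/2,\qquad\int H^2(\hat Q_x,Q_x^\circ)\,\bar P(dx),\qquad\Delta.$$
By the triangle inequality, $H^2(\mu\pi_E,\mu\hat\pi)$ is at most five times their sum. This quantity is the $t$-th term of $\eta$ in Lemma A.5.

Take expectations, sum over $t$, and apply Lemmas A.4, A.3 and A.1 in turn. We obtain
$$\mathbb E\eta\le C\log^2N\sum_t\big(e_t+\rho_t+d/N\big).$$
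Lemma A.5 completes the proof. ∎

## Appendix B Theorem 3.2 and Proof

**The systems.** Let $\delta=\rho/4$, and let the controls be $0,1,\dots,A$, with $A$ large. Each time $t<T-K$ has a hidden set $G_t\subset\{1,\dots,A\}$ of size $N$. A control at such a time is *bad* if it lies outside $\{0\}\cup G_t$. The family consists of all choices of these sets.

The state $x_t$ records $t$, the last $K$ controls, and a flag that equals one if $v_{t-K-1}$ was bad. Controls at negative times are $0$. The cost is $c$ times the flag, with $c$ large. The base law gives a common probability $p$ to each nonzero control and $Np(1-\delta)/\delta$ to control $0$.

The soft-optimal expert chooses its controls independently over time. As $c\to\infty$, at each time $t<T-K$ it plays $0$ with probability $1-\delta$ and each element of $G_t$ with probability $\delta/N$.

**Linkability.** For $t\ge T-K$, the endpoint is the dummy symbol and $\rho_t=1/N$. For $t<T-K$, the law of $x_{t+1}$ given $x_{t+K}$ depends only on $v_t$ and on whether $v_{t-1}$ was bad. It is one fixed law whenever $v_t=0$ and $v_{t-1}$ was not bad. Proposition 4.1(a) with $r=1$ gives $\rho_t\le1/N+\delta+o(1)$ as $c\to\infty$. This is at most $\rho$ for large $c$.

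**The error.** For fixed $A$, the expert's law converges in total variation as $c\to\infty$, uniformly over the family. The risk therefore converges uniformly over learners. It suffices to prove the bound, with slack, for the limiting expert.

Draw the sets $G_t$ independently and uniformly. Call an element of $G_t$ *unseen* if no demonstration uses it at time $t$. Let $\mathcal E$ be the set of trajectories that use an unseen element at its time.

A simulation of at most $K$ steps reveals only the flags of controls already recorded in its start state. So the learner can test a new control only by playing it in an episode. Over the $M$ practice episodes and the deployed one, it makes at most $(M+1)T$ such tests. Until its first success, each test finds an unseen element with conditional probability at most $N/(A-N-M)$. Hence
$$\mathbb E\hat P(\mathcal E)\le\frac{(M+1)TN}{A-N-M}=:\eta.$$

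At each time $t<T-K$, the expected expert probability of the unseen elements is $\delta(1-\delta/N)^N\ge\delta/2$. By independence over time,
$$\mathbb EP_E(\mathcal E^c)\le(1-\delta/2)^{T-K}.$$
The Cauchy–Schwarz inequality on $\mathcal E$ and $\mathcal E^c$ gives $1-H^2(P_E,\hat P)\le\sqrt{P_E(\mathcal E^c)}+\sqrt{\hat P(\mathcal E)}$. By Jensen's inequality,
$$\mathbb EH^2(P_E,\hat P)\ge1-e^{-\rho(T-K)/16}-\sqrt\eta\ge0.06\min\{1,(T-K)\rho\}-\sqrt\eta.$$
Choose $A$, and then $c$, large enough. The average risk over the family is then at least $\frac1{20}\min\{1,(T-K)\rho\}$, and so is the risk on some member. ∎
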